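# Wrapper induction: The boundary of efficient learning, with and without labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A wrapper extracts data from pages by scanning for delimiter strings. Kushmerick studied six wrapper classes and left two questions: which classes can be learned efficiently, and can hand-made labels be replaced by recognizers, none of which is reliable? We answer both for finite-state classes given by a *topology*, a graph saying which delimiter may follow which, where each delimiter is matched against the text on one side of a position. Consider any recursively enumerable family of topologies without idle arcs or unreachable delimiters. Unless Clique has a randomized fixed-parameter algorithm, the family's wrappers can be learned in polynomial time exactly when a graph on its *hidden* delimiters has bounded treewidth. The lower bound holds over a two-letter alphabet. Given a list of candidate strings that includes the true delimiters, exactly the same families can be learned with no labels at all. The recognizers may make two-sided, correlated errors, provided they beat chance by a margin given the positions of the candidates. If the learner may output any extraction procedure, a second parameter characterizes label-free learning from statistical queries, unconditionally.

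*Keywords:* Information extraction; Wrapper induction; PAC learning; Treewidth; Weak supervision

## 1. Introduction

Many Web pages are generated from databases, and a program that needs the underlying records must undo the formatting. Suppose a bookshop returns the page

```
<B>Sale!</B><P><B>Emma</B> <I>7.50</I><B>Ulysses</B> <I>9.00</I><HR><B>Help</B>
```

A *wrapper* for this site skips to `<P>`, then repeatedly extracts a title between `<B>` and `</B>` and a price between `<I>` and `</I>`, and stops at `<HR>`. In *wrapper induction* [19], the control flow is given, and the delimiter strings are learned from pages on which the records have been marked.

The six delimiters play two different roles. Four of them touch the extracted text, so the marks show where they were found. We call these *visible*. The marks do not show where `<P>` and `<HR>` were found, so we call these *hidden*.

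Kushmerick [19] analyzed six control flows and asked for a better understanding of the tradeoff between expressiveness and efficiency. He also posed the *labeling problem*: can automatic recognizers of titles and prices replace the person who marks the pages? His corroboration algorithm needs one perfect recognizer, and needs each of the others to err in only one direction. He observed that his wrappers are automata with a prescribed state topology, and that he knew of no grammar induction method that delivers such a topology.

In this article we treat all topologies at once. Two parameters of the hidden delimiters matter. The *reach* counts the hidden delimiters accessible from one marked position. The *width* is the treewidth of the graph formed by these sets. Our results are organized as follows.

**I — EXPRESSIVENESS.** We show that labeled pages can impose arbitrary constraints on certain pairs of hidden delimiters. If the width is large, the graph of these pairs has large treewidth (Section 4). This result and the lower bounds below concern *reduced* topologies, which have no idle arcs or unreachable delimiters.

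**II — EFFICIENCY.** Bounded width permits polynomial-time induction, however many attributes there are and however they are nested or ordered. Under a standard assumption from parameterized complexity, no other recursively enumerable family of reduced topologies permits it (Theorem 1).

**III — CORROBORATION.** Suppose we have a list of candidate strings that includes the true delimiters, and recognizers that beat chance by a margin $\gamma$ given the positions of the candidates.

- **III-1 — LABELS ARE UNNECESSARY.** For bounded reach, we give a labeler that abstains on polynomially many pages and, with high probability, never errs (Theorem 3). Hence every family in II that is learnable from labels is learnable without them.
- **III-2 — SAMPLE COST.** For Kushmerick's four tabular classes, with $K$ attributes, $N$ candidates and a tuple on every page, $O(K(K\log N+\log(1/\delta))/(\gamma^2\varepsilon))$ unlabeled pages give error $\varepsilon$ with confidence $1-\delta$ (Theorem 4).
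- **III-3 — LIMITS.** If the reach is unbounded, no statistical query algorithm learns efficiently from such recognizers, whatever form its output takes (Theorem 2).

Section 2 defines the learning problems, and Section 3 introduces the two parameters and states the classification. Sections 4–6 contain the proofs. Sections 7 and 8 discuss related and future work.

## 2. Wrapper induction

*Topologies and wrappers.* Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A *topology* $T$ is a directed graph without loops. Its vertices are a start vertex $q_0$, which has no incoming arcs, and a linearly ordered set $X$ of *variables*. Each variable is *left* or *right*, and *visible* or *hidden*. We write $k=|X|$. A *wrapper* $W$ with topology $T$ assigns a string $W(x)$ to each variable $x$.

*Pages and labels.* A page $P\in\Sigma^*$ has positions $0,\dots,|P|$ between its characters. A left variable $x$ *matches* at position $j$ if the text before $j$ ends with $W(x)$. A right variable matches if the text after $j$ begins with $W(x)$. A *slot* is a pair $(j,x)$, and slots are ordered lexicographically. A *label* is a set of visible slots. The label $W(P)$ is computed as follows.

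```
procedure exec_T(wrapper W, page P)
  q ← q0; L ← ∅
  for each slot (j,x), in order
    if q → x is an arc and x matches at j then      ("x fires")
      q ← x
      if x is visible then add (j,x) to L
  return L
```

This is the boundary-matching convention of [11]. It differs from the procedures of [19] only where occurrences of delimiters overlap. Here a left delimiter may reach back past the point where the scan resumed, and it competes with other delimiters by its end rather than its start.

*Learning from labels.* The *wrapper induction problem* takes a topology and examples $\langle P_n,L_n\rangle$. It asks for a *consistent* wrapper, one with $W(P_n)=L_n$ for all $n$, or a report that none exists.

In the PAC version, pages of length at most $R$ are drawn independently from an arbitrary distribution and labeled by a target wrapper with topology $T$. With probability $1-\delta$, the learner must output a wrapper with topology $T$ whose *error* is at most $\varepsilon$. The error is the probability of getting any part of a page's label wrong.

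*Learning from recognizers.* In the label-free version, the learner is given a *vocabulary* $\mathcal C$ of $N\ge2$ strings that includes the target's strings. The *layout* of a page consists of its length and the positions of all occurrences of members of $\mathcal C$. The layout determines the label.

Instead of its label $L$, each page comes with a score $Y(j,m)\in[-1,1]$ for every visible slot. The scored pages are independent and identically distributed. We say that the recognizers are *$\gamma$-weak* if

$$
\mathbb E[Y(j,m)\mid\text{layout}]\ \ge\ \gamma\ \text{ when }(j,m)\in L,
\qquad
\mathbb E[Y(j,m)\mid\text{layout}]\ \le\ -\gamma\ \text{ otherwise.}
$$

For example, suppose that, given the layout, a recognizer flags each true boundary with probability at least $\theta+\gamma$ and each other position with probability at most $\theta-\gamma$, for a known $\theta$. Subtracting $\theta$ from the 0/1 flag gives a $\gamma$-weak score.

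Error rates may vary arbitrarily with the layout, and errors within a page may be arbitrarily correlated. A recognizer may even be a deterministic dictionary, with the randomness supplied by the text between the tags.

The vocabulary might be a list of tags. Alternatively, if each target string occurs in a fraction $\beta$ of the pages, then with probability $1-\delta$ the substrings of $O(\beta^{-1}\log(k/\delta))$ pages form a vocabulary. In that case the layout essentially determines the page, so the recognizers' guarantee must hold page by page.

Throughout, "polynomial" means polynomial in $k$, $R$, $1/\varepsilon$ and $1/\delta$, and, where applicable, in $1/\gamma$ and the total length of $\mathcal C$. The learner knows these parameters.

## 3. Beyond six classes

### 3.1. Reach and width

A *root* is $q_0$ or a visible variable. For a vertex $q$, let $H(q)$ be the set of variables reachable from $q$ by a nonempty path whose vertices after the first are all hidden.

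- The *reach* $\rho(T)$ is the maximum of $|H(q)|$ over all roots $q$.
- The *width* $\omega(T)$ is the treewidth of the graph on the hidden variables in which $H(q)$ is made a clique for each root $q$. The empty graph has width 0.

Clearly $\rho\le\omega+1$.

Kushmerick's classes have visible left variables $\ell_i$ and visible right variables $r_i$, for $1\le i\le K$. Some also have hidden right variables $c,h,t,o$. Order the variables as just listed. All six classes have the arcs $\ell_i\to r_i$. The first four, which are the *tabular* classes, also have $r_i\to\ell_{i+1}$ for $i<K$. The remaining arcs are these.

| Class | Further arcs | $\rho$ | $\omega$ |
|---|---|---|---|
| LR | $q_0,r_K\to\ell_1$ | 0 | 0 |
| HLRT | $q_0\to h$; $\ h,r_K\to\ell_1,t$ | 2 | 1 |
| OCLR | $q_0,c\to o$; $\ o\to\ell_1$; $\ r_K\to c$ | 2 | 1 |
| HOCLRT | $q_0\to h$; $\ h,c\to o,t$; $\ o\to\ell_1$; $\ r_K\to c$ | 3 | 2 |
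| N-LR | $q_0\to\ell_1$; $\ r_i\to\ell_{i'}$ for $i'\le i+1$ | 0 | 0 |
| N-HLRT | $q_0\to h$; $\ h\to\ell_1,t$; $\ r_i\to t,\ell_{i'}$ for $i'\le i+1$ | 2 | 1 |

Missing and reordered attributes, as in SOFTMEALY [16], can be expressed by arcs between visible variables. These affect neither parameter. Giving each attribute of an LR wrapper its own chain of $d$ hidden landmarks, as in STALKER [22], yields reach $d$ and width $d-1$, for any $K$.

The two parameters can also be far apart. Take hidden variables $x_1,\dots,x_n$, visible variables $v_{ij}$ and $m_i$, and arcs $q_0\to v_{ij}$, $v_{ij}\to x_i,x_j$ and $x_i\to m_i$. This topology has reach 2 and width $n-1$.

### 3.2. Local tests

Let $L$ be a proposed label for $P$, and let $(j,m)$ be a visible slot. Let $(i,q)$ be the last slot of $L$ before $(j,m)$. If there is none, take $q=q_0$ and the beginning of the page.

The *test* of $(j,m)$ resumes $\mathsf{exec}_T$ in state $q$ just after $(i,q)$. It ignores all visible slots before $(j,m)$, and answers yes if $m$ fires at $j$.

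**Lemma 1.** *The test depends only on the strings assigned to $H(q)\cup\{m\}$. If $W(P)$ and $L$ agree before $(j,m)$, the test answers yes exactly when $(j,m)\in W(P)$. Hence $W(P)=L$ if and only if every test agrees with $L$.*

**Proof.** Until it reaches $(j,m)$, the test stays in $\{q\}\cup H(q)$. If the two labels agree before $(j,m)$, the real execution is in state $q$ just after $(i,q)$ and fires no visible variable between that slot and $(j,m)$. Ignoring those slots therefore changes nothing. The last claim follows by induction over the slots. □

### 3.3. The classification

A word over $X$ defines a *walk* from any vertex. We read the letters in order. A letter $x$ is *taken*, and becomes the current vertex, if there is an arc to it from the current vertex. Otherwise it is skipped.

A *probe* is a word consisting of zero or more hidden letters followed by one visible letter. For a probe $v$, let $f_v(q)=1$ if the walk from $q$ takes the last letter of $v$, and let $f_v(q)=0$ otherwise. The probe *separates* $q$ from $q'$ if $f_v(q)\ne f_v(q')$.

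A topology is *reduced* if every variable is reachable from $q_0$, and for every arc $q\to x$ with $x$ hidden, some probe separates $q$ from $x$.

An arc violating the second condition is *idle*: on every word, the walks from $q$ and $x$ take the same visible letters. Indeed, a shortest counterexample would be a probe, since an earlier visible letter is either skipped by both walks or merges them. All the topologies in Section 3.1 are reduced. Our algorithms do not need this property.

**Theorem 1.** *Let $\mathcal T$ be a recursively enumerable family of reduced topologies. Assume that $\kappa$-Clique on $n$-vertex graphs has no bounded-error randomized algorithm running in time $f(\kappa)n^{O(1)}$ with $f$ computable. Then the following are equivalent.*

(a) *$\mathcal T$ has bounded width.*

(b) *The wrapper induction problem for $\mathcal T$ is solvable in polynomial time.*

(c) *$\mathcal T$ is PAC learnable in polynomial time from labeled pages.*

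(d) *$\mathcal T$ is PAC learnable in polynomial time from a vocabulary and $\gamma$-weak recognizers, without labels.*

*Condition (a) implies the others without the assumption on Clique.*

The learners in Theorem 1 must output a wrapper with the given topology. Our second theorem drops this requirement.

A *statistical query* [18] of tolerance $\tau$ specifies a function of the scored page with values in $[-1,1]$, and returns its expectation to within $\tau$.

**Theorem 2.** *Let $\mathcal T$ be any family of reduced topologies. Consider learners that are given a vocabulary, make polynomially many statistical queries of inverse-polynomial tolerance about pages scored by $\gamma$-weak recognizers, and may output any function from pages to labels. Such a learner exists for $\mathcal T$ if and only if $\mathcal T$ has bounded reach. When it exists, it can be made to run in polynomial time.*

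## 4. Expressiveness

Both lower bounds rest on the ability of a topology to compute conjunctions. Throughout this section $T$ is reduced.

Consider a word $uwv$, where $u$ is arbitrary, $w$ consists of hidden letters, and $v$ is a probe. Designate $d$ letters of $w$ that are distinct variables $x_1,\dots,x_d$. For $b\in\{0,1\}^d$, *instance $b$* is obtained by deleting the designated $x_i$ whenever $b_i=0$.

We call this a *gate of arity $d$* if the walk from $q_0$ takes the last letter in exactly one instance, or skips it in exactly one instance. That instance $b^*$ is *exceptional*.

The *gate graph* of $T$ joins two hidden variables if there is a gate on that pair. It is computable, since the existence of a gate is a reachability question about four simultaneous walks. Fixing some bits to their values in $b^*$ leaves a gate, so the variables of any gate form a clique.

In the next two proofs, $u$ is a word leading from $q_0$ to the vertex $q$, and $f$ abbreviates $f_v$.

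**Lemma 2.** *Two hidden variables are adjacent in the gate graph if they have a common predecessor or are joined by an arc.*

**Proof.** Take $w=xy$, with both letters designated.

Suppose $q\to x$ and $q\to y$. Instances $00$, $10$ and $01$ of $w$ lead to $q$, $x$ and $y$ respectively. Instance $11$ leads to $x$ or to $y$. Choose $v$ to separate $q$ from whichever of $x,y$ is reached only once. The vertex reached twice agrees under $f$ with exactly one of these two, so the instances split three to one.

Suppose instead that $q\to x\to y$ and there is no arc $q\to y$. The four instances lead to $q,x,q,y$. A probe separating $x$ from $y$ again splits them three to one. □

**Lemma 3.** *If every gate has arity at most $d$, then $\rho\le(6d+2)^{2d+1}$.*

**Proof.** We bound first the distances and then the degrees.

*Distances.* Let $q=p_0\to p_1\to\dots\to p_s$ be a shortest path through hidden variables from a root $q$ to some $p_s\in H(q)$. Let $v$ separate $p_{s-1}$ from $p_s$. There is a set $I\subseteq\{0,\dots,s-2\}$ of size at least $(s-1)/2$ on which $f(p_i)$ has a common value $\beta$. Choose $e\in\{s-1,s\}$ with $f(p_e)\ne\beta$.

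Put $w=p_1\cdots p_e$, and designate $p_{i+1}$ for each $i\in I$. If nothing is deleted, $w$ leads to $p_e$. If the first deleted letter is $p_{i+1}$, then $w$ leads to $p_i$, because a shortest path has no shortcuts. This is a gate of arity $|I|$, so $s\le2d+1$.

*Degrees.* Suppose a vertex $q$ has $D\ge1$ hidden successors. Among them there are at most $\binom D2$ arcs whose reverse is absent. So some successor $x$ receives at most $(D-1)/2$ such arcs. Let $v$ separate $q$ from $x$.

At least $(D-1)/2$ other hidden successors $y$ of $q$ satisfy $y\not\to x$ or $x\to y$. Each of them belongs to one of the following groups. For each group we give a gate whose designated letters are the members of the group.

1. $f(y)\ne f(q)$. Let $w$ list the group. If all members are deleted, $w$ leads to $q$.
2. $f(y)=f(q)$ and $y\not\to x$. Let $w$ list the group and then $x$. If all members are deleted, $w$ leads to $x$.
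3. $f(y)=f(q)$ and $x\to y$. Let $w$ list $x$ and then the group. If all members are deleted, $w$ leads to $x$.

In each case, every other instance of $w$ leads to a member of the group, and $f$ has the opposite value there. So each group has at most $d$ members, and $D\le6d+1$.

It follows that $|H(q)|\le\sum_{i=1}^{2d+1}(6d+1)^i\le(6d+2)^{2d+1}$ for every root $q$. □

**Lemma 4.** *If a family of reduced topologies has unbounded width, its gate graphs have unbounded treewidth.*

**Proof.** Suppose the gate graph of $T$ has a tree decomposition with bags of size at most $d$. Every gate then has arity at most $d$, so Lemma 3 bounds $\rho$.

For hidden $x$, let $H[x]=\{x\}\cup H(x)$. This set lies in $H(q)$, where $q$ is the last root on a path from $q_0$ to $x$. So it has at most $\rho$ members. Replace each bag $B$ by $\bigcup_{x\in B}H[x]$.

For each hidden $y$, the set $\{x:y\in H[x]\}$ is connected in the gate graph, by Lemma 2. Hence the new bags containing $y$ form a subtree.

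For each root $q$, the hidden successors of $q$ form a clique, again by Lemma 2. They therefore lie in one old bag, whose replacement contains $H(q)$.

We have constructed a tree decomposition of the graph defining $\omega$, with bags of size at most $d\rho$. □

## 5. Efficiency

### 5.1. The $\mathsf{learn}_T$ algorithm

```
procedure learn_T(examples E)
  for each visible m
    if m occurs in no label then give m a string that occurs in no page
    else give m the longest string that matches at all its labeled positions
  candidates ← the substrings of the pages, and one string in no page
  for each root q
    list the assignments of candidates to H(q) under which every test
      that resumes from q agrees with the examples
  find an assignment to all hidden variables that is allowed by every list
```

Suppose some wrapper is consistent. Replacing its visible strings by those chosen above can only remove matches, and it preserves every match at which a visible variable fired. So the executions on the examples are unchanged. Each hidden string is a candidate or behaves like the absent candidate.

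By Lemma 1, the last step therefore has a solution, and any solution is consistent.

For input size $n$, there are $O(n^2)$ candidates. The last step is a constraint satisfaction problem (CSP) whose constraint graph has treewidth $\omega$. For fixed $\omega$, the lists can be built and the CSP solved in polynomial time [4,12]. Thus (a) implies (b).

The output strings can be taken to have length at most $R+1$, so the logarithm of the number of possible outputs is $O(kR)$. By the Occam bound [3], (a) also implies (c).

### 5.2. Encoding constraints in pages

For the converse, suppose we are given a reduced topology $T$ and a CSP on its gate graph. The CSP has $N\ge2$ values and a list of forbidden pairs for each edge.

The difficulty is that a wrapper may use arbitrary strings. It could match fragments of our encoding, count their occurrences by running around cycles, or exchange the roles of its variables. The examples must prevent it from gaining anything in these ways.

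*Tokens.* Write $\langle n\rangle=1^n0$. A string *contains run $n$* if $01^n0$ is a substring of it. We allocate integers as follows:

- $1,\dots,k$ are the variables;
- $k+1,\dots,2k+1$ are *separators*;
- the next $N$ integers are the CSP's *values*;
- the next integer is a *dummy* value $*$.

Let $D_x$ consist of all $N$ values if $x$ is hidden, and of one fixed value if $x$ is visible. Put $M'=k+5$ and $M=M'+(k+1)!$. For a separator $\sigma$, the *token* $(x,a)$ is

$$\langle\sigma\rangle\,\langle a\rangle\,\langle x\rangle^{M}\,\langle\sigma\rangle .$$

Its *core* is $\langle x\rangle^M$. A *short* token has $M'$ in place of $M$.

A *block* for $x$ is a sequence of tokens for $x$. The *full* block lists the tokens $(x,a)$ for all $a\in D_x$. A *$\sigma$-page* is a $0$ followed by blocks, all using the separator $\sigma$.

Given values $a_x\in D_x$, the *standard* wrapper assigns to $x$ the *codeword* $0\langle a_x\rangle\langle x\rangle^M$. This string occurs once in each token $(x,a_x)$ that is not short, and nowhere else. So a standard wrapper performs the walk on the word formed by the blocks containing its codewords.

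*Examples.* Let $\nu(u)$ be the number of visible letters taken by the walk on $u$ from $q_0$. For each variable $x$, choose words $u_x,v_x$ with

$$\nu(u_x\,x\,v_x)\ne\nu(u_xv_x).$$

To do so, let $u_x$ lead to a predecessor $q$ of $x$. Let $v_x$ be empty if $x$ is visible, and a probe separating $q$ from $x$ if $x$ is hidden.

Fix a gate for each edge of the gate graph. Let $\mathcal U$ contain the words $u_xxv_x$ and $u_xv_x$, and the four instances of each of these gates. For every separator $\sigma$, create the following $\sigma$-pages.

**Type A:** for each $u\in\mathcal U$, the page with a full block for each letter of $u$.

**Type B:** for each $x$, the type A page for $u_xxv_x$, with the tokens of the middle letter $x$ made short.

**Type C:** for each $x$, the same type A page, with the block of the middle letter replaced by the single token $(x,*)$.

**Type D:** for each edge $\{x,y\}$ and forbidden pair $(\alpha,\beta)$, a page for the edge's gate. Undesignated letters receive full blocks. The designated $x$ receives the values $\{\alpha\}$ if its bit in $b^*$ is 1, and $D_x\setminus\{\alpha\}$ otherwise. The designated $y$ is treated likewise, using $\beta$.

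All standard wrappers give the same label to a page of type A, B or C, and we use that label.

On a type D page, a standard wrapper sees the exceptional instance exactly when $(a_x,a_y)=(\alpha,\beta)$. All the other standard wrappers give a common label, which we use. For each fixed $T$ the construction takes time polynomial in $N$, with an exponent independent of $T$.

**Lemma 5.** *If the CSP has a solution, the corresponding standard wrapper is consistent with these examples. If any wrapper with topology $T$ is consistent with them, the CSP has a solution.*

**Proof.** The first claim holds by construction. For the second, let $W$ be consistent.

*Step 1: choosing a separator.* Say that a string *spoils* $\sigma$ if it contains run $\sigma$ and occurs in one of our $\sigma$-pages. Such a string contains no other separator run, so it spoils only one separator. There are $k$ strings in $W$ and $k+1$ separators. Fix a separator $\sigma$ that none of them spoils.

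From now on we consider only the $\sigma$-pages. Call a variable *live* if its string occurs in one of them.

If a live variable's string contains a run $x\in X$, each of its occurrences lies inside a token for $x$ and excludes that token's last character. Otherwise the string would contain run $\sigma$. In particular, each live string contains at most one of the runs $1,\dots,k$.

*Step 2: every run $x\in X$ is contained in some live string.* Suppose run $x$ is not. Compare the type A page for $u_xxv_x$ with the type B page for $x$. For each position, record the set of variables matching there. These records determine the execution.

No occurrence of a string of $W$ contains a complete run $x$. So the record at a position depends only on the text out to the nearest complete run $x$ on either side.

Call the part of a core between its first two and last two copies of $\langle x\rangle$ its *middle*. The two sequences of records are then identical, except in the middles of the cores that were shortened. In each such middle, a fixed sequence of $x+1$ records is repeated $M-4$ times in one page and $M'-4$ times in the other.

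This fixed sequence acts on the $k+1$ states as a map $\varphi$. Every map on $k+1$ points satisfies

$$\varphi^{\,k+1}=\varphi^{\,k+1+(k+1)!},$$

so $\varphi^{M'-4}=\varphi^{M-4}$. Therefore $W$ fires the same variables at corresponding positions outside these middles.

Neither label has a slot inside a middle. Since $W$ is consistent, the two labels have the same size. But their sizes are $\nu(u_xxv_x)$ and $\nu(u_xv_x)$, a contradiction.

*Step 3: counting.* There are $k$ runs to cover, and each of the $k$ strings covers at most one. So there is a permutation $\pi$ of $X$ such that $\pi(x)$ is live and its string contains run $x$.

By Step 1, $\pi(x)$ matches only within tokens for $x$, and matches in different tokens come in the order of those tokens. Since $T$ has no loops, consecutive matches of one variable have the effect of a single match.

Say that a block for $x$ is *seen* if $W(\pi(x))$ occurs in it. If the seen blocks of a page $P$ spell the word $u$, we have

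$$|W(P)|=\nu(\pi(u)).\tag{1}$$

*Step 4: each string selects one value.* The type A pages for $u_xxv_x$ and $u_xv_x$ have labels of different sizes. By (1), $W(\pi(x))$ must occur in a token $(x,a_x)$ for some $a_x\in D_x$. Comparing the first of these pages with the type C page shows, in the same way, that it does not occur in the token $(x,*)$.

Suppose $W(\pi(x))$ did not contain run $a_x$. It would then be a substring of $\langle a_x\rangle\langle x\rangle^M\langle\sigma\rangle$. Since $a_x<*$, this is a suffix of the token $(x,*)$, which is impossible. So the string contains run $a_x$, and it occurs in no token $(x,a)$ with $a\ne a_x$.

*Step 5: the values solve the CSP.* Every full block is seen. So (1), applied to the type A pages, gives $\nu(\pi(u))=\nu(u)$ for all $u\in\mathcal U$.

On the type D page for $(\alpha,\beta)$, the seen blocks spell the instance $u$ selected by $(a_x,a_y)$. Hence $W$ outputs $\nu(\pi(u))=\nu(u)$ slots. The exceptional instance has a different value of $\nu$ from the size of the label. Thus $(a_x,a_y)\ne(\alpha,\beta)$. □

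### 5.3. Unbounded width is hard

We use the following result of Grohe, Schwentick and Segoufin [15]; see also Grohe [14].

> Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. For some computable $f$, an instance of $\kappa$-Clique on $n$ vertices can be transformed in time $f(\kappa)n^{O(1)}$ into an equivalent binary CSP whose constraint graph is a member of $\mathcal G$ depending only on $\kappa$.

Suppose $\mathcal T$ has unbounded width. By Lemma 4, we can take $\mathcal G$ to be its class of gate graphs. Given a Clique instance, construct the CSP, enumerate $\mathcal T$ until a topology with the required gate graph appears, and build the examples of Section 5.2. The topology depends only on $\kappa$. By Lemma 5, an algorithm for (b) would decide Clique in time $f'(\kappa)n^{O(1)}$, for a computable $f'$.

For (c) and (d), we follow Pitt and Valiant [23]. Use the uniform distribution on the examples, with $\delta=1/3$ and with $\varepsilon$ smaller than the probability of any one example. For (d), supply the codewords as the vocabulary, and use scores $\pm1$ that agree with the labels.

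Run the learner for its polynomial time bound, and accept if it outputs a consistent wrapper. If the CSP is satisfiable, a standard wrapper is a legitimate target, so we accept with probability at least $2/3$. Otherwise we never accept.

Thus each of (b), (c) and (d) implies (a). To finish Theorem 1, it remains to show that (a) implies (d).

## 6. Corroboration

### 6.1. Labeling without a perfect recognizer

Noisy labels are troublesome because a wrapper has state. One wrong boundary changes the state, and so changes the meaning of all the evidence after it. We avoid this by using a score only when the label up to that slot is already known. The reliable part of the label plays the role of the perfect recognizer in [19].

For each root $q$ and visible variable $m$, maintain a set $G_{q,m}$ of *rules*. Initially these are all the assignments of vocabulary strings to $H(q)\cup\{m\}$. The *true* rule of each set is the restriction of the target. The total number of rules is at most

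$$\Lambda=k(k+1)N^{\rho+1}.$$

Put $\lambda=\lceil2\gamma^{-2}\ln(\Lambda/\delta)\rceil$. Each pair of rules in a set keeps its own account, which persists from page to page.

```
procedure corrob_T(page P, scores Y)
  L ← ∅
  for each visible slot (j,m), in order
    q ← the variable of the last slot in L, or q0 if L is empty
    run the test of (j,m) with every rule in G[q,m]
    if all rules say yes then add (j,m) to L
    else if the rules disagree then
      for each rule g saying yes and each rule g' saying no
        record a meeting of g and g', crediting Y(j,m) to g and -Y(j,m) to g'
      for each pair in turn that has met λ times and is still in G[q,m]
        delete the rule with the lower total (either one, if tied)
      return ABSTAIN
  return L
```

**Theorem 3.** *Let $T$ be any topology, and suppose we have a vocabulary of size $N$ and $\gamma$-weak recognizers. On an infinite stream of scored pages, $\mathsf{corrob}_T$ abstains at most $\lambda\Lambda$ times. With probability at least $1-\delta$, every label it returns is correct. Its time per page is polynomial in $\Lambda$ and the input size.*

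**Proof.** *Correctness.* Suppose all the true rules are present when a page arrives. By Lemma 1 and induction over the slots, every unanimous answer is correct. If the algorithm abstains, the true rule also answers correctly at the disputed slot.

The disputed slot and all the answers are determined by the past and the current layout. So in any meeting, the true rule's credit $Z\in[-1,1]$ has conditional mean at least $\gamma$. Hoeffding's lemma gives $\mathbb E[e^{-\gamma Z}]\le e^{-\gamma^2/2}$, under the same conditioning.

Fix a true rule and a rival in its set. Let $S$ be the true rule's total after $n$ meetings with that rival. Stop the process after the first page on which any true rule is deleted. Then $\exp(-\gamma S+\gamma^2n/2)$ is a nonnegative supermartingale starting at 1.

If the rival deletes the true rule, then $n=\lambda$ and $S\le0$, so this quantity is at least $e^{\gamma^2\lambda/2}\ge\Lambda/\delta$. By the maximal inequality, this has probability at most $\delta/\Lambda$. There are fewer than $\Lambda$ such pairs. So with probability at least $1-\delta$, no true rule is ever deleted.

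*Abstentions.* Suppose the algorithm abstains at a set that currently has $s$ rules. At least $s-1$ pairs meet. Charge $1/(s-1)$ to each of them.

List the original rules of this set in reverse order of deletion, with undeleted rules first. While the $r$th rule is present, $s\ge r$. That rule forms $r-1$ pairs with earlier rules in the list. Each pair is charged at most $\lambda$ times, and at most $1/(r-1)$ each time. So the total charge is at most $\lambda$ per rule, and at most $\lambda\Lambda$ overall. □

We can now finish Theorem 1. Bounded width implies bounded reach, so $\lambda\Lambda$ is polynomial. Draw $n\ge2\lambda\Lambda/\varepsilon$ pages, and run $\mathsf{corrob}_T$ with confidence parameter $\delta/2$. Give the pages that it labels to $\mathsf{learn}_T$. With probability $1-\delta/2$, the result is wrong on at most $\varepsilon n/2$ of the $n$ pages.

By the Chernoff bound, a fixed wrapper with error above $\varepsilon$ does this well with probability at most $e^{-\varepsilon n/8}$. There are $e^{O(kR)}$ possible outputs, so a polynomial $n$ suffices. Thus (a) implies (d), and Theorem 1 is proved. □

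The labeler does not need to know the arcs of $T$. Given only the ordered list of visible variables and a bound on $\rho$, let each rule also specify the part of the topology used by its test. This consists of the arcs, sides and relative order of $q$, $m$ and at most $\rho$ hidden variables. The number of rules grows by a factor $2^{O(\rho^2+1)}$, and the proof is unchanged. In particular, it is unnecessary to enumerate attribute orders, as is done in [19].

### 6.2. Sample cost of the tabular classes

The bound in Theorem 3 is polynomial in $N$. For the tabular classes we can make the dependence logarithmic.

**Theorem 4.** *Let $T$ be the LR, HLRT, OCLR or HOCLRT topology with $K$ attributes. Suppose every page contains a complete tuple, and we have a vocabulary of size $N$ and $\gamma$-weak recognizers. Then a wrapper with error at most $\varepsilon$ can be learned with probability $1-\delta$, in polynomial time, from*

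$$O\!\left(\frac{K\,(K\log N+\log(1/\delta))}{\gamma^2\varepsilon}\right)$$

*unlabeled pages.*

**Proof.** Put $V=2K$. The visible variables $m_1,\dots,m_V$ fire in cyclic order, and there are at most four hidden variables.

Fix the hidden strings and the previous visible slot. A string for the next variable $m_p$ then *predicts* the position at which $m_p$ fires, or $\infty$ if it never does. Lengthening the string away from the boundary removes matches, so it can only delay the prediction. If two strings match at the same position, one is such an extension of the other.

*Readers.* A *reader* consists of hidden strings and, for some of the $m_p$, a *bracket*: a pair of strings, one extending the other. All these strings come from the vocabulary.

The reader follows a page as long as the two ends of the current bracket make the same prediction. It *finishes* when both predict $\infty$. It is *stuck at $p$* if the ends of the bracket for $m_p$ disagree, or that bracket is missing.

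A reader is *valid* if it has the target's hidden strings and each of its brackets encloses the target's string. By monotonicity, a valid reader never makes a wrong step.

*Duels.* Draw $n$ scored pages. We use two kinds of duel:

1. two strings for $m_p$ compare their predictions on the pages where a given reader is stuck at $p$;
2. two readers compare their labels on the pages that both finish.

On each page where the contestants differ, take the first slot on which they differ. Credit its score to the contestant that includes the slot, and the negative of the score to the other. If at least $\lambda'$ pages contribute, the contestant with the lower total loses, with ties broken arbitrarily. Otherwise neither loses.

There are at most $N^4(N^2+1)^V$ readers. So we can choose a bound $J\ge N^{V+4}$ on the number of possible duels with $\ln J=O(K\log N)$. Put

$$\lambda'=\lceil2\gamma^{-2}\ln(2J/\delta)\rceil,\qquad n=\lceil2(2V+1)\lambda'/\varepsilon\rceil.$$

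Condition on all the layouts, and apply Hoeffding's inequality and a union bound. With probability $1-\delta/2$, no target string loses a duel based on a valid reader, and no valid reader loses a duel. Assume this from now on.

*Building a reader.* For each choice of hidden strings, perform the following two stages. We analyze the correct choice, and discard any choice for which a step cannot be carried out.

In the first stage, for $p=1,\dots,V$ in turn, hold all duels between strings for $m_p$, using the brackets built so far. Any two undefeated strings disagree on fewer than $\lambda'$ of the pages stuck at $p$. Inductively, fewer than $\lambda'$ pages are stuck at each earlier index, so at least $n-(p-1)\lambda'\ge2\lambda'$ pages are stuck at $p$.

The target's string is undefeated, and its prediction is finite on all these pages. Any two undefeated strings therefore agree with it on a common page. It follows that the undefeated strings form a chain under extension. Take the two ends of this chain as the bracket. The reader remains valid, and this bracket stops fewer than $\lambda'$ pages in their first tuple, as the induction requires.

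In the second stage, while at least $\lambda'$ pages are stuck at some $p$, hold a duel between the ends of that bracket. Delete the loser from the chain, and update the bracket. This preserves validity and ends within $VN$ rounds. At the end, fewer than $V\lambda'$ pages are stuck.

*Choosing the wrapper.* Hold all duels between the resulting readers, and select an undefeated one. Such a reader exists, because the valid reader is undefeated.

Each of these two readers is stuck on fewer than $V\lambda'$ pages, and they disagree on fewer than $\lambda'$ of the remaining pages. Output the selected reader's hidden strings and the short ends of its brackets. This wrapper errs on at most $(2V+1)\lambda'\le\varepsilon n/2$ sample pages.

There are at most $N^{V+4}\le J$ wrappers over the vocabulary. The probability that one with error above $\varepsilon$ does this well is at most $Je^{-\varepsilon n/8}\le\delta/2$. □

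If every delimiter occurs on every page, the substrings of one page form a vocabulary with $\log N=O(\log R)$. For recognizers that are $\gamma$-weak page by page, Theorem 4 then exceeds the bound of [19] for *labeled* pages by only a factor $O(K/\gamma^2)$.

### 6.3. Reach is the limit

**Proof of Theorem 2.** *Bounded reach suffices.* Maintain the rule sets of Section 6.1. For an ordered pair $g,g'$ in one set, let $E_{g,g'}$ be the event that $\mathsf{corrob}_T$ abstains at that set, with $g$ saying yes and $g'$ saying no. Put $\eta=\varepsilon/\Lambda^2$, and estimate the probability of each such event with tolerance $\tau=\gamma\eta/4$.

If every estimate is below $3\eta/4$, the probability of abstaining is at most $\varepsilon$. Output the labeler with its current rule sets.

Otherwise, some $E_{g,g'}$ with a large estimate has probability at least $\eta/2$. Query the disputed score multiplied by the indicator of this event. The expectation is at least $2\tau$ if $g$ is true, and at most $-2\tau$ if $g'$ is true. Delete $g'$ if the answer is positive, and delete $g$ otherwise. No true rule is ever deleted, and there are at most $\Lambda$ rounds.

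*Unbounded reach is hard.* By Lemma 3, the family contains gates of arbitrarily large arity. Fix a topology with a gate on $x_1,\dots,x_d$, where $d\ge2$. Use the encoding of Section 5.2 with one separator and $N$ values, which we identify with $\mathbb Z_N$. The vocabulary is the set of codewords.

A random page spells the gate. Its undesignated letters have full blocks. The designated $x_i$ has the tokens for a uniformly random set $S_i\subseteq\mathbb Z_N$, chosen independently for each $i$. The layout determines these sets.

The targets are the standard wrappers whose values $a=(a_1,\dots,a_d)$ on the gate satisfy $\sum_i a_i=0$ in $\mathbb Z_N$. The values of all other variables are fixed. There are $N^{d-1}$ targets, and any two differ in at least two coordinates. On any of our pages, their labels can differ only at the slot of the gate's last letter.

Let $\xi_i^a=1$ if the indicator of $a_i\in S_i$ equals $b_i^*$, and let $\xi_i^a=-1$ otherwise. Let $F_a$ be the indicator that all $d$ signs are 1, which means that target $a$ sees the exceptional instance. Define

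$$g_a=\xi_1^a\cdots\xi_d^a\,\bigl(1+\xi_1^a+\dots+\xi_d^a\bigr).$$

Then $g_a=d+1$ when $F_a=1$, and $|g_a|\le d-1$ otherwise.

Each $g_a$ is a sum of $d+1$ distinct monomials, of degree at least $d-1$, in the independent signs describing the sets $S_i$. Distinct targets share no monomial. So the $g_a$ are orthogonal, with $\mathbb E[g_a^2]=d+1$. Bessel's inequality gives

$$\sum_a\mathbb E[\psi g_a]^2\le d+1\quad\text{for every function $\psi$ of the page with }|\psi|\le1.\tag{2}$$

Let $\zeta=1$ if the exceptional instance takes the last letter, and $\zeta=-1$ otherwise. Give the last letter's slot a score $\pm1$ with mean $\zeta(g_a-d)/(2d)$. Give every other slot the correct score $\pm1$. These recognizers are $\gamma$-weak with $\gamma=1/(2d)$.

Define a *null* distribution by replacing $g_a$ with 0. It does not depend on $a$. For any query, the expectations under target $a$ and under the null distribution differ by $\mathbb E[\psi g_a]/(2d)$, for some $|\psi|\le1$ depending only on the query. By (2), this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ targets.

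Fix the random choices of a learner making $Q$ queries, and answer each query with its null expectation. These answers are legal for all but $Q\tau^{-2}$ targets. Let $\psi$ indicate whether the learner's output treats the last letter's slot as the exceptional instance does.

If the output has error at most $\varepsilon=2^{-d-1}$ for target $a$, then

$$\mathbb E[\psi g_a]\ \ge\ \mathbb E[F_ag_a]-\varepsilon(d+1)\ =\ (d+1)2^{-d-1}.$$

By (2), this holds for at most $4^{d+1}$ targets. Now let the oracle return the null answer whenever it is legal, and average over the learner's random choices. A learner that succeeds with probability at least $1/2$ on every target must satisfy

$$Q\tau^{-2}+4^{d+1}\ \ge\ N^{d-1}/2.$$

For the fixed topology, $\gamma$ and $\varepsilon$ are constants, while $R$ and the total length of the vocabulary are $O(N^2)$. If $Q$ and $1/\tau$ were bounded by polynomials of degree $e$ throughout the family, the left side would be $O(N^{6e})$. Choosing $d>6e+1$ and letting $N$ grow gives a contradiction. □

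## 7. Related work

*Wrapper classes.* The six classes, the view of induction as constraint satisfaction, and the labeling problem come from Kushmerick [19]. SOFTMEALY [16], STALKER [22] and boosted wrapper induction [11] introduced richer languages. We know of no earlier classification of arbitrary delimiter topologies.

Particular hidden structures have been studied in learning theory. Golovnev et al. [13] analyze the sample complexity of one hidden substring. Angluin et al. [1] prove hardness results for shuffle ideals, which correspond to chains of one-letter landmarks.

*Wrappers without labels.* The closest work is that of Dalvi, Kumar and Soliman [8], who already handle two-sided annotation errors. They efficiently enumerate the wrappers induced by subsets of noisy annotations, and rank them under a model of independent errors. Their theorems concern the enumeration, while accuracy is evaluated experimentally. Theorems 3 and 4 guarantee accuracy, and allow dependent errors with varying rates.

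Crescenzi and Mecca [7] identify a class of mark-up languages in the limit from unlabeled pages, and Cetorelli et al. [5] induce landmark grammars from such pages. These methods infer a template without using attribute recognizers.

*Tools.* The treewidth dichotomy for constraint problems is from [12,14,15]. Our work for Theorem 1 lies in identifying the right graph for a topology, and in forcing arbitrary binary strings to obey its constraints.

Our noise condition is Massart's [21], conditioned on one view of the page in the spirit of co-training [2]. Learning one step at a time while abstaining rather than erring goes back to Rivest and Sloan [24]. The pairwise elimination and its charging argument follow work on "knows what it knows" learning [9,20]. The computational value of intermediate labels is also central to recent work on chains of thought [17].

The lower bound in Section 6.3 adapts Feldman's method of hiding the low-degree Fourier coefficients of a conjunction [10]. Chen et al. [6] connected such bounds to Massart noise. Lemma 3 is what makes the method apply to every reduced topology of large reach.

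## 8. Discussion and future work

Under the hypotheses of Theorems 1 and 2, families of topologies fall into three groups.

- With bounded width, a wrapper can be learned efficiently, and weak recognizers with a vocabulary can replace the labels.
- With bounded reach but unbounded width, extraction can still be learned without labels. Finding a wrapper with the prescribed topology is hard even with perfect labels.
- With unbounded reach, finding a wrapper remains hard, and label-free statistical query learning fails for every output representation.

For the designer of a wrapper language, the visible structure can be as elaborate as desired. The degree of the polynomial is controlled by the hidden delimiters.

Several questions remain. The general sample bound in Theorem 3 is large, and we have not tested these algorithms on real sites. We do not know whether the vocabulary can be removed when some delimiters are very rare. The lower bounds exclude idle arcs, which can be useful for escape sequences, and we have not classified arbitrary topologies under other conventions for overlapping delimiters. Finally, we have not determined which families of unbounded reach can be learned from perfect labels when the output representation is unrestricted.
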